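# The Prox Constant Cannot Be Removed: Nearly Tight Complexity of Strongly Monotone Variational Inequalities in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted Mirror Prox solves a variational inequality with a $\mu$-strongly monotone, $L$-Lipschitz operator in $O(\Omega\kappa\ln(1/\varepsilon))$ operator evaluations. Here $\kappa=L/\mu$, and the prox constant $\Omega$ of the norm may grow polynomially with the dimension. Restart-free methods avoid $\Omega$, but they assume strong monotonicity relative to a known prox-function. We prove that without this assumption no method can avoid it. For every unitarily invariant norm on sufficiently wide matrices with $n$ rows, and for $\kappa$ slightly larger than $n$ or beyond, the estimate $\Omega\kappa\ln(1/\varepsilon)$ is optimal up to powers of $\ln\kappa$, even among randomized methods. Consequently, the worst-case complexity over all norms is $\widetilde\Theta(\kappa^2\ln(1/\varepsilon))$, against $\Theta(\kappa\ln(1/\varepsilon))$ in Euclidean space. We also prove the corresponding bound for Hölder continuous operators.

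## Introduction

Variational inequalities are a common model for convex minimization, saddle point problems and equilibrium problems. Let $E$ be a finite-dimensional space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and let $X\subseteq E$ be closed and convex. Given $g:X\to E^*$, one seeks $x_*\in X$ such that
$$\langle g(x_*),x-x_*\rangle\ge 0\qquad\forall x\in X.\tag{1}$$
We assume that, for some $\mu>0$, $\nu\in[0,1]$ and all $x,y\in X$,
$$\langle g(x)-g(y),x-y\rangle\ge\mu\|x-y\|^2,\tag{2}$$
$$\|g(x)-g(y)\|_*\le L_\nu\|x-y\|^\nu.\tag{3}$$
We also assume that $0\in X$ and $\|x_*\|\le R$, and we put $\kappa=L_\nu/(\mu R^{1-\nu})$. In the Lipschitz case $\nu=1$ this is the usual condition number.

The geometry enters through the *prox constant*
$$\Omega=\inf_d\ 2\max_{\|x\|\le1}d(x).$$
The infimum is over all continuously differentiable $d:E\to\mathbb R$ that are 1-strongly convex in $\|\cdot\|$ and satisfy $d\ge d(0)=0$. It equals 1 in Euclidean space and is of order $n$ for the spectral norm on wide matrices with $n$ rows.

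For $\nu=1$, restarts of Mirror Prox [10, 13] give the complexity $O(\Omega\kappa\ln(1/\varepsilon))$. Ablaev, Titov, Stonyakin, Alkousa and Gasnikov [1] point out that $\Omega$ can depend on the dimension. Building on Cohen, Sidford and Tian [5], they develop adaptive methods without restarts whose contraction factor does not contain $\Omega$. These methods require strong monotonicity *relative to a known prox-function*. It is natural to ask whether, under (2) alone, the factor $\Omega$ is a defect of restarts or a property of the problem.

The known lower bounds do not decide this. In Euclidean space the complexity is $\Theta(\kappa\ln(1/\varepsilon))$ [15]. The non-Euclidean bounds of [6, 7] concern convex minimization. Gradient operators cannot help here, since steepest descent solves them in $\widetilde O(\kappa\ln(1/\varepsilon))$ steps in every norm. Loginov et al. [9] study Euclidean Lipschitz constants on the $\ell_1$ ball. They improve on Mirror Prox there, and for strongly monotone operators they give an upper bound only. To our knowledge, the worst-case dependence on $\kappa$ over all norms was known only to lie between $\kappa$ and $\kappa^2$.

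The results of [1, 5] also block the usual route to a lower bound, which is to add $\mu\nabla d$ to a hard monotone operator. The sum is strongly monotone relative to $d$, so the restart-free methods apply to it. The source of strong monotonicity must therefore itself be hidden from the method. We hide it in a nonsymmetric triangular operator, which we combine with a monotone Lipschitz map that reveals one coordinate at a time.

Some of our tools are standard. Randomly embedded chains come from [4, 14], and nesting rescaled instances goes back to [11]. A different chain in which distant coordinates interact was recently used for Euclidean saddle point problems in [12].

There are four sections. Sect. 1 recalls the upper bound, estimates $\Omega$ and states the theorems. Sects. 2 and 3 construct the two parts of the hard operator. Sect. 4 proves the lower bounds.

Our contributions are the following.

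- For every unitarily invariant norm on wide matrices with $n$ rows and $\kappa\gtrsim n\ln^6\kappa$, the randomized complexity of the Lipschitz problem is $\Omega\kappa\ln(1/\varepsilon)$ up to powers of $\ln\kappa$ (Theorem 1).
- Over all norms, the worst-case complexity is $\kappa^2\ln(1/\varepsilon)$ up to powers of $\ln\kappa$ (Corollary 1).
- For every Hölder exponent $\nu$, the cost $\Omega\kappa^{2/(1+\nu)}$ of reducing the distance by a constant factor is optimal in the same sense (Theorem 2).

We now fix the model and notation. A method knows the norm, $X$, $\nu$, $\mu$, $L_\nu$ and $R$. It may evaluate $g$ at arbitrary points of $X$, chosen adaptively and at random, and all other computation is free. Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which some method, for every admissible $g$, returns $\hat x$ with $\|\hat x-x_*\|\le\varepsilon R$ with probability at least $1/2$.

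We write $|\cdot|$ for the Euclidean and Frobenius norms. A unitarily invariant norm on $\mathbb R^{n\times D}$, $D\ge n$, has the form $\|Z\|=\phi(s(Z))$. Here $s_1(Z)\ge\dots\ge s_n(Z)$ are the singular values, and $\phi$ is a norm on $\mathbb R^n$ invariant under permutations and sign changes [3]. Let $\phi_a$ be the value of $\phi$ at a vector with $a$ ones and $n-a$ zeros. Monotonicity of $\phi$ and averaging over permutations give
$$s_1(Z)+\dots+s_a(Z)\le a\|Z\|/\phi_a.\tag{4}$$
By (4) and the trace inequality $\langle Y,Z\rangle\le\sum_is_i(Y)s_i(Z)$,
$$\|Y\|_*\le a\,s_1(Y)/\phi_a\quad\text{if }\operatorname{rank}Y\le a.\tag{5}$$
By symmetry, the ellipsoid of maximal volume in the unit ball of $\phi$ is a Euclidean ball. Rescaling the norm changes neither $\kappa$ nor $\Omega$, so by John's theorem [8] we may assume
$$\|Z\|\le|Z|\le\sqrt n\,\|Z\|.\tag{6}$$

## 1 Restarted Mirror Prox and the Cost of the Geometry

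Fix an admissible $d$ with $d\le\Omega$ on the unit ball. The following method is known [10, 13].

**Algorithm 1** (one stage of restarted Mirror Prox).

*Input:* $z_0\in X$ with $\|z_0-x_*\|\le R$.

1. Let $V$ be the Bregman divergence of $x\mapsto R^2d((x-z_0)/R)$. Put $\eta=\mu R^2/4$, $M=L_\nu^{2/(1+\nu)}\eta^{-(1-\nu)/(1+\nu)}$ and $K=\lceil8M\Omega/\mu\rceil$.
2. For $t=0,\dots,K-1$, compute
$$w_t=\arg\min_{x\in X}\{\langle g(z_t),x\rangle+MV(x,z_t)\},\qquad z_{t+1}=\arg\min_{x\in X}\{\langle g(w_t),x\rangle+MV(x,z_t)\}.$$

*Output:* $\bar w=\frac1K\sum_tw_t$.

**Lemma 1.** *Let $\kappa\ge1$. Algorithm 1 makes $O(\Omega\kappa^{2/(1+\nu)})$ evaluations and ensures $\|\bar w-x_*\|\le R/2$. Moreover, if some operator on $E$ satisfies (2) and (3) with $\nu=1$, then $\Omega\le\kappa$.*

*Proof.* Young's inequality gives $L_\nu s^\nu t\le\frac M2(s^2+t^2)+\frac\eta2$ for $s,t\ge0$. Together with the optimality conditions in step 2, this yields
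$$\mu\|w_t-x_*\|^2\le\langle g(w_t),w_t-x_*\rangle\le M\big(V(x_*,z_t)-V(x_*,z_{t+1})\big)+\eta/2.$$
Average over $t$, and use $V(x_*,z_0)\le\Omega R^2$ and $M\le4\mu\kappa^{2/(1+\nu)}$.

For the second claim, let $J$ be the derivative of the operator at a point of differentiability, which exists by Rademacher's theorem. Then $\mu\|x\|^2\le\langle Jx,x\rangle\le L_1\|x\|^2$, and we may take $d(x)=\langle Jx,x\rangle/(2\mu)$. ∎

For a unitarily invariant norm, define
$$\omega=\max\Big\{\frac{b\,\phi_a^2}{a\,\phi_b^2}:\ a\le b\le n,\quad a,b\in\{1,2,4,\dots\}\Big\}\in[1,n].$$

**Lemma 2.** *With $h=1+\lfloor\log_2n\rfloor$, we have $\omega\le\Omega\le10h^3\omega$.*

*Proof.* A continuous function $d$ is 1-strongly convex if and only if
$$\tfrac12\big(d(Z+A)+d(Z-A)\big)-d(Z)\ge\tfrac12\|A\|^2\qquad\forall Z,A.\tag{7}$$
Apply (7) successively to $b/a$ disjoint diagonal 0–1 matrices of rank $a$, each divided by $\phi_b$. Some signed sum of them has norm 1 and a value of $d$ at least $b\phi_a^2/(2a\phi_b^2)$. Hence $\Omega\ge\omega$.

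For the upper bound, let $\|\cdot\|_{S_p}$ be the Schatten norm with $p=1+1/h$, so that $\|\cdot\|_{S_1}\le2\|\cdot\|_{S_p}$. For each power of two $a\le n$, put
$$d_a(Z)=\frac{\phi_a^2}{a^2}\min_{Z'+Z''=Z}\big\{4h\|Z'\|_{S_p}^2+a|Z''|^2\big\}.$$
This is a Moreau envelope, so it is continuously differentiable. For $1<p\le2$, the Ball–Carlen–Lieb inequality [2] gives
$$\tfrac12\big(\|Z+A\|_{S_p}^2+\|Z-A\|_{S_p}^2\big)\ge\|Z\|_{S_p}^2+(p-1)\|A\|_{S_p}^2.$$
Average the optimal splittings of $Z+A$ and $Z-A$. For some splitting $A=A'+A''$, the left side of (7) for $d_a$ is then at least
$$\frac{\phi_a^2}{a^2}\big(\|A'\|_{S_1}^2+a|A''|^2\big)\ge\frac{\phi_a^2}{2a^2}\Big(\sum_{i\le a}s_i(A)\Big)^2\ge\frac12\phi_a^2s_a(A)^2.$$
Grouping the singular values by the index ranges $[a,2a)$ gives $\|A\|\le\sum_a\phi_as_a(A)$. Therefore $d=h\sum_ad_a$ satisfies (7).

Let $\|Z\|\le1$, and let $Z'$ consist of the first $a$ terms of its singular value decomposition. By (4), $\|Z'\|_{S_p}\le a/\phi_a$. Summing over powers of two $b\in[a,n]$, we also get $|Z-Z'|^2\le\sum_b b/\phi_b^2\le h\omega a/\phi_a^2$. Thus $d_a(Z)\le5h\omega$ and $d(Z)\le5h^3\omega$. ∎

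In the following statements $c,C>0$ are absolute constants.

**Theorem 1.** *Let $X=E=\mathbb R^{n\times D}$ carry any unitarily invariant norm. Let $\nu=1$, $0<\varepsilon\le1/16$, $\kappa\ge\max\{3,Cn\ln^6\kappa\}$ and $D\ge\kappa^C\ln(1/\varepsilon)$. Then*
$$c\,\frac{\omega\kappa}{\ln^7\kappa}\ln\frac1\varepsilon\ \le\ \mathcal N(\varepsilon)\ \le\ C\,\Omega\kappa\ln\frac1\varepsilon.$$
*The ratio of the two bounds is $O(\ln^{10}\kappa)$.*

**Theorem 2.** *Let $X$ be the ball of radius $R$ about the origin for any unitarily invariant norm on $\mathbb R^{n\times D}$. Let $\nu\in[0,1]$, $\kappa\ge\max\{3,Cn\ln^6\kappa\}$ and $D\ge\kappa^C$. Then*
$$c\,\omega\Big(\frac{\kappa}{\ln^6\kappa}\Big)^{\frac2{1+\nu}}\ \le\ \mathcal N(1/16)\ \le\ C\,\Omega\,\kappa^{\frac2{1+\nu}}.$$

The upper bounds follow by repeating Algorithm 1, and Lemma 2 compares $\omega$ with $\Omega$. The lower bounds are proved in Sect. 4.

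**Corollary 1.** *Let $\nu=1$, $\Omega_0\ge1$, $0<\varepsilon\le1/16$, and let $\kappa$ exceed an absolute constant. Let $\mathcal N^*$ be the supremum of $\mathcal N(\varepsilon)$ over all finite-dimensional normed spaces $X=E$ with $\Omega\le\Omega_0$. Then*
$$c\,\frac{\kappa\min\{\Omega_0,\kappa\}}{\ln^{13}\kappa}\ln\frac1\varepsilon\ \le\ \mathcal N^*\ \le\ C\,\kappa\min\{\Omega_0,\kappa\}\ln\frac1\varepsilon.$$
*In particular, the supremum over all norms is $\kappa^2\ln(1/\varepsilon)$ up to powers of $\ln\kappa$.*

*Proof.* The upper bound follows from both parts of Lemma 1. For the spectral norm, $\omega\ge n/2$, and $d=\frac12|Z|^2$ shows that $\Omega\le n$. Apply Theorem 1 to this norm with $n=\lfloor\min\{\Omega_0,\kappa/(C\ln^6\kappa)\}\rfloor$. ∎

**Remark 1.** For the Schatten $p$-norm with $p\ge2$, $\omega$ is of order $n^{1-2/p}$. When $p>2$ is fixed and $\kappa$ is polynomial in $n$, the unavoidable factor is thus a power of $n$, while the gap in Theorem 1 is polylogarithmic. Some lower bound on $\kappa$ is necessary, because the class is empty for $\kappa<\Omega$.

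## 2 A Monotone Lipschitz Map That Reveals One Coordinate at a Time

Fix an integer $N\ge2$ and put
$$\ell=2\ln N>1,\qquad\delta=\frac1{100N\ell^2}.$$
Call a map $F:\mathbb R^N\to\mathbb R^N$ a *chain* if the following holds for each $t\in\{1,\dots,N\}$. Whenever $|x_j|\le\delta$ for all $j\ge t$, the vector $F(x)$ is supported on $\{1,\dots,t\}$ and equals $F(x_1,\dots,x_t,0,\dots,0)$.

We construct a chain with values in the probability simplex $\Delta\subset\mathbb R^N$. Its negative is monotone, and its Lipschitz constant from $\ell_\infty$ to $\ell_1$ is polylogarithmic in $N$. For comparison, the gradient of a smoothed maximum as in [7] has a constant of order at least $N$ at this scale. We first define the inverse map.

For $p\in\Delta$ and $1\le j\le N+1$, let $\theta_j=\frac1N+\sum_{i\ge j}p_i$. Let $\psi(\theta)=\int_{1/N}^\theta\ln(Ns)\,ds$, and for $j\le N$ set
$$B_j(p)=\frac1{6\ell^2}\Big[\theta_jp_j^{1/\ell}-(\theta_j+\theta_{j+1})-\ell\,\psi(\theta_{j+1})+\frac{2j}N\Big].\tag{8}$$

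**Lemma 3.** *The map $B:\Delta\to\mathbb R^N$ is continuous, and for all $p,p'\in\Delta$:*

(a) *$|B_i(p)-B_j(p)|\le1$ for all $i,j$;*

(b) *if $j\ge2$ and $p_i=0$ for all $i>j$, then $B_j(p)-B_{j-1}(p)>4\delta$;*

(c) *$\langle B(p)-B(p'),p-p'\rangle\ge\|p-p'\|_1^2/(66\ell^4)$.*

*Proof.* (a) The sum of the first two terms in the bracket of (8) lies in $[-3,0]$. The third lies in $[-\ell^2,0]$, since $\ln(N+1)\le\ell$. The fourth lies in $[0,2]$. Finally, $5+\ell^2\le6\ell^2$.

(b) Here $\theta_{j+1}=1/N$. Since $\psi$ is increasing on $[1/N,\infty)$,
$$6\ell^2(B_j-B_{j-1})\ge-\theta_{j-1}+(\theta_{j-1}-\theta_{j+1})+\frac2N=\frac1N.$$

(c) By continuity and integration along segments, it suffices to bound the derivative at a point $p$ with positive coordinates. Take a direction $u$ with $\sum_ju_j=0$. Put $\sigma_j=\sum_{i\ge j}u_i$, so that $\sigma_1=\sigma_{N+1}=0$ and $u_j=\sigma_j-\sigma_{j+1}$. Put $\lambda_j=\ln(N\theta_j)\ge0$, and note that
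$$\lambda_j-\lambda_{j+1}=-\ln(1-p_j/\theta_j)\ge p_j/\theta_j.\tag{9}$$
We compute the contribution of each term of (8) to $6\ell^2\langle B'(p)u,u\rangle$.

By the arithmetic–geometric mean inequality and $p_j\le1$, the first term contributes
$$\sum_j\Big(\frac1\ell\theta_jp_j^{1/\ell-1}u_j^2+p_j^{1/\ell}u_j\sigma_j\Big)\ge\frac1{2\ell}\sum_j\theta_jp_j^{1/\ell-1}u_j^2-\frac\ell2\sum_j\frac{p_j}{\theta_j}\sigma_j^2.$$
The second contributes $-\sum_j(\sigma_j^2-\sigma_{j+1}^2)=0$, and the fourth is constant. For the third, use $-2u_j\sigma_{j+1}=u_j^2+\sigma_{j+1}^2-\sigma_j^2$, summation by parts and (9):
$$-\ell\sum_j\lambda_{j+1}u_j\sigma_{j+1}\ge\frac\ell2\sum_j(\lambda_j-\lambda_{j+1})\sigma_j^2\ge\frac\ell2\sum_j\frac{p_j}{\theta_j}\sigma_j^2.$$
The sums containing $\sigma_j^2$ cancel. By the Cauchy–Schwarz inequality,
$$6\ell^2\langle B'(p)u,u\rangle\ge\frac{\|u\|_1^2}{2\ell\sum_jp_j^{1-1/\ell}/\theta_j}.$$
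The cases $p_j\ge N^{-2}$ and $p_j<N^{-2}$ show that $p_j^{1-1/\ell}\le e(p_j+N^{-2})$. By (9), $\sum_jp_j/\theta_j\le\ln(N+1)\le\ell$. Also $\sum_jN^{-2}/\theta_j\le1$. So the sum in the denominator is at most $2e\ell$, and (c) follows from $24e<66$. ∎

**Lemma 4.** *Suppose that $x^\circ\in\mathbb R^N$ and $p^\circ\in\Delta$ satisfy*
$$\langle x^\circ+B(p^\circ),p'-p^\circ\rangle\ge0\qquad\forall p'\in\Delta.\tag{10}$$
*Then there is a chain $\pi:\mathbb R^N\to\Delta$ such that $\pi(x)=p^\circ$ whenever $\|x-x^\circ\|_\infty\le\delta$, and for all $x,x'$,*
$$\langle\pi(x)-\pi(x'),x-x'\rangle\le0,\qquad\|\pi(x)-\pi(x')\|_1\le66\ell^4\|x-x'\|_\infty.\tag{11}$$

*Proof.* Define $\pi(x)$ as the point $p\in\Delta$ for which
$$\langle x+B(p)+\delta z,p'-p\rangle\ge0\qquad\forall p'\in\Delta\tag{12}$$
holds with some subgradient $z\in[-1,1]^N$ of $\|\cdot-p^\circ\|_1$ at $p$. Such a point exists by Brouwer's theorem, applied to the continuous map
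$$p\mapsto\arg\min_{p'\in\Delta}\big\{\langle x+B(p),p'\rangle+\delta\|p'-p^\circ\|_1+\tfrac12|p'-p|^2\big\}.$$
Let $p$ and $p'$ solve (12) for $x$ and $x'$. Add the two inequalities, and use Lemma 3(c) and monotonicity of subgradients. This gives
$$\langle x-x',p'-p\rangle\ge\|p-p'\|_1^2/(66\ell^4),\tag{13}$$
which proves uniqueness and (11). If $\|x-x^\circ\|_\infty\le\delta$, then $p^\circ$ solves (12) with $z=(x^\circ-x)/\delta$.

Now let $|x_i|\le\delta$ for all $i\ge t$, and let $j$ be the last index in the support of $p=\pi(x)$. Suppose $j>t$. Take $p'$ in (12) to be $p$ with the mass $p_j$ moved to position $j-1$. This gives $B_j(p)-B_{j-1}(p)\le4\delta$, contrary to Lemma 3(b). Thus $\pi(x)$ is supported on $\{1,\dots,t\}$.

The same holds for $x'=(x_1,\dots,x_t,0,\dots,0)$. The left side of (13) then vanishes, so $\pi(x)=\pi(x')$. ∎

## 3 Strong Monotonicity without a Known Prox-Function

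Fix an integer $1\le k\le N$ and define a norm on $\mathbb R^N$ by
$$[u]=\min_{v+w=u}\big(|v|+\sqrt k\,\|w\|_\infty\big).$$
It is invariant under sign changes of the coordinates. We need a matrix that is strongly monotone in this norm, but whose quadratic form at $(1,\dots,1)$ is about $k$ rather than $N$. A symmetric matrix with long-range entries would reveal distant coordinates, so we use a triangular one.

Let $\xi$ be a random positive integer drawn as follows. With probability $1/3$ it is uniform on $\{1,\dots,k\}$. With probability $2^{-i}/3$ it is set to $2^ik$, for $i=0,1,2,\dots$. Define $N\times N$ matrices $P,T$ and a number $W$ by
$$P_{ij}=\Pr(\xi=j-i),\qquad T=I-P,\qquad W=2\,\mathbb E\min\{\xi,N\}.$$
The matrix $P$ is nonnegative and strictly upper triangular, and $|Pu|\le|u|$.

**Lemma 5.** *We have $W\le3k\ell$, and for every $u\in\mathbb R^N$,*
$$\langle Tu,u\rangle\ge\max\Big\{\frac{|u|^2}{3N},\ \frac{[u]^2}{12\ell}\Big\}.$$

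*Proof.* Let $q=\lceil\log_2N\rceil$, so that $q+3\le4\ell$. Then $W\le\frac23(k+qk+2^{1-q}N)\le\frac23k(q+3)\le3k\ell$.

Extend $u$ by zero to $\mathbb Z$, and let $(\Sigma u)_j=u_{j+1}$. Put
$$f=\frac1{2k}\sum_{t=1}^k|u-\Sigma^tu|^2,\qquad f_i=2^{-i-1}|u-\Sigma^{2^ik}u|^2.$$
Since $\langle Tu,u\rangle=\frac12\mathbb E|u-\Sigma^\xi u|^2$, we have $3\langle Tu,u\rangle=f+\sum_{i\ge0}f_i$. For $i\ge q$ the two supports are disjoint, so $f_i=2^{-i}|u|^2$. Summing over $i\ge q$ gives the first bound.

Let $M_t=\frac1t(\Sigma+\dots+\Sigma^t)$. Then $\|M_ty\|_\infty\le|y|/\sqrt t$ and $M_t-M_{2t}=\frac12M_t(I-\Sigma^t)$. Take $v=u-M_ku$ and
$$w=M_ku=\sum_{i=0}^{q-1}(M_{2^ik}-M_{2^{i+1}k})u+M_{2^qk}u.$$
By convexity $|v|^2\le2f$. The two properties of $M_t$ give $\sqrt k\|w\|_\infty\le\sum_{i=0}^q\sqrt{f_i}$. Restrict $v$ and $w$ to $\{1,\dots,N\}$. The Cauchy–Schwarz inequality gives $[u]^2\le3(q+3)\langle Tu,u\rangle$. ∎

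**Lemma 6.** *There are $x^\circ\in[1,3]^N$ and $p^\circ\in\Delta$ that satisfy (10) and $Tx^\circ=Wp^\circ$.*

*Proof.* By Brouwer's theorem, the variational inequality on $\Delta$ with the continuous operator $p\mapsto WT^{-1}p+B(p)$ has a solution $p^\circ$. Put $x^\circ=WT^{-1}p^\circ$. Then (10) holds.

The $j$-th column sum of $T$ is $\Pr(\xi\ge j)$, and these numbers add up to $W/2$. Summing the coordinates of $Tx^\circ=Wp^\circ$ therefore shows that a weighted mean of the $x^\circ_j$ equals 2.

Let $x^\circ_j\ge2$ be the largest coordinate. Then $Wp^\circ_j=(Tx^\circ)_j\ge x^\circ_j\Pr(\xi>N-j)>0$. By (10), the index $j$ minimizes $x^\circ_i+B_i(p^\circ)$ over $i$. By Lemma 3(a), all coordinates of $x^\circ$ lie within 1 of each other. Hence they lie in $[1,3]$. ∎

Let $\pi$ be the chain of Lemma 4 for this pair. Let $\tau_j:\mathbb R\to\mathbb R$ equal 0 on $(-\infty,\delta]$, equal $x^\circ_j$ on $[x^\circ_j-\delta,\infty)$, and be affine in between. It is $(1+4\delta)$-Lipschitz. Put $\tau(x)=(\tau_j(x_j))_j$ and
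$$F(x)=P\tau(x)+W\pi(x).$$

**Lemma 7.** *The map $F$ is a chain, and $|F(x)|\le6N\ell$ for all $x$. If $\|x-x^\circ\|_\infty\le\delta$, then $F(x)=x^\circ$. For all $x,x'$ and $u=x-x'$,*
$$|u|^2-\langle F(x)-F(x'),u\rangle\ge\frac{[u]^2}{24\ell}.\tag{14}$$

*Proof.* If $|x_j|\le\delta$ for $j\ge t$, then $\tau_j(x_j)=0$ for these $j$. Since $P$ is upper triangular, $P\tau$ is a chain, and hence so is $F$. Next, $|F|\le3\sqrt N+W\le6N\ell$. If $\|x-x^\circ\|_\infty\le\delta$, then $F(x)=Px^\circ+Wp^\circ=x^\circ$.

Let $\bar u=(|u_j|)_j$. By (11) and Lemma 5, the left side of (14) is at least
$$|u|^2-(1+4\delta)\langle P\bar u,\bar u\rangle\ge\langle T\bar u,\bar u\rangle-4\delta|u|^2\ge\tfrac12\langle T\bar u,\bar u\rangle\ge\frac{[u]^2}{24\ell}.\qquad∎$$

## 4 Lower Bounds for Lipschitz and Hölder Continuous Operators

### 4.1 Embedding the chain into a space of matrices

Let $a\le b$ attain the maximum in the definition of $\omega$, and put $m=b/a$. We take $N=rm$, where the even number $r$ is chosen in Sect. 4.3. Put
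$$\beta=\frac{\sqrt a}{\phi_a},\qquad\gamma=\phi_b\sqrt{\frac ra},\qquad k=\lceil\gamma^2\rceil.$$
By (6), $\beta^2\le n$ and $\gamma^2\le N$, so $k\le N$. Moreover,
$$\beta^2\gamma^2=N/\omega\ge1.\tag{15}$$

Split the first $b$ rows into $m$ groups of size $a$, and assign the index $j\in\{1,\dots,N\}$ to the group $j\bmod m$. For each $j$, reserve $Q$ slots of $a$ columns, with all $NQ$ slots disjoint. This requires $D\ge NQa$. Choose one slot for each $j$, uniformly and independently. Let $U_j$ have the block $a^{-1/2}I_a$ in the rows of its group and the columns of its chosen slot, and zeros elsewhere.

The matrices $U_j$ are orthonormal. Write $Ux=\sum_jx_jU_j$ and $U^*Z=(\langle U_j,Z\rangle)_j$. The rows of $Ux$ are orthogonal. At most $b$ of them are nonzero, and each has length at most $\sqrt{r/a}\,\|x\|_\infty$. Together with (5), this gives
$$\|Ux\|\le\gamma\|x\|_\infty,\qquad\|U_j\|_*\le\beta,\qquad\Big\|\sum_{j>N/2}U_j\Big\|_*\le\frac b{\phi_b}\sqrt{\frac ra}=\frac N\gamma.\tag{16}$$
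In particular, $\|Uu\|\le[u]$ by (6).

Put $\rho=600nN\ell^2$ and $\chi(Z)=\min\{1,\max\{0,2-|Z|/\rho\}\}$. Define
$$\Psi_U(Z)=\chi(Z)\,UF(U^*Z),\qquad g_U(Z)=Z-\Psi_U(Z).$$

**Lemma 8.** *For all $Z,Z'$ and $A=Z-Z'$,*
$$\langle g_U(Z)-g_U(Z'),A\rangle\ge\frac{\|A\|^2}{100\ell},$$
$$\|g_U(Z)-g_U(Z')\|_*\le4n\|A\|+200\,k\beta\ell^5\min\{1,\beta\|A\|\}.$$

*Proof.* Let $x=U^*Z$, $x'=U^*Z'$ and $u=x-x'$. Then
$$g_U(Z)-g_U(Z')=A-\chi(Z)\,U\big(F(x)-F(x')\big)-H,$$
where $H=(\chi(Z)-\chi(Z'))UF(x')$. By Lemma 7, $|H|\le|A|/(100n\ell)$, so $|\langle H,A\rangle|\le\|A\|^2/(100\ell)$.

We have $\|A\|\le|A-Uu|+[u]$. Hence (14) gives
$$|A|^2-\langle F(x)-F(x'),u\rangle\ge|A-Uu|^2+\frac{[u]^2}{24\ell}\ge\frac{\|A\|^2}{48\ell}.$$
Also $|A|^2\ge\|A\|^2$. Take the convex combination of these two bounds with weights $\chi(Z)$ and $1-\chi(Z)$, and subtract $\langle H,A\rangle$. This proves the first claim.

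The terms $A$, $\chi(Z)UP(\tau(x)-\tau(x'))$ and $H$ have total Frobenius norm at most $4|A|$. By (6), their total dual norm is at most $4n\|A\|$. By (16), the remaining term has dual norm at most $W\beta\|\pi(x)-\pi(x')\|_1$. Finally, $W\le3k\ell$, and (11) and (16) give $\|\pi(x)-\pi(x')\|_1\le\min\{2,66\ell^4\beta\|A\|\}$. ∎

Put $R=4\gamma$ and $\mu=1/(100\ell)$. By Lemma 8, $g_U$ satisfies (2) and (3) with
$$L_\nu=8nR^{1-\nu}+200k\ell^5\beta^{1+\nu}.$$
This holds on the ball of radius $R$ for every $\nu$, and on all of $E$ for $\nu=1$. By (15),
$$k\beta^{1+\nu}\gamma^{\nu-1}\le(\beta\gamma)^{1+\nu}+\beta^2(\beta\gamma)^{\nu-1}\le(N/\omega)^{(1+\nu)/2}+n.$$
Therefore, with an absolute constant $C_1\ge1$,
$$\frac{L_\nu}{\mu R^{1-\nu}}\le C_1\ell^6\Big(n+(N/\omega)^{(1+\nu)/2}\Big).\tag{17}$$

### 4.2 Nested instances and randomized methods

The map $\Psi_U$ vanishes for $|Z|\ge2\rho$. If $|Z-Ux^\circ|\le\delta$, then $|Z|\le\rho$ and $\Psi_U(Z)=Ux^\circ$. So $g_U$ is a translate of the identity both far away and near its zero. This allows us to place a small independent copy near the zero.

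Let $U^1,\dots,U^S$ be independent copies of $U$, and let $\zeta=\delta/(4\rho)$. For $Z\in E$, put $Y_1=Z$ and $Y_{s+1}=(Y_s-U^sx^\circ)/\zeta$. Define
$$g(Z)=Z-\sum_{s=1}^S\zeta^{s-1}\Psi_{U^s}(Y_s).\tag{18}$$

**Lemma 9.** *The operator (18) satisfies (2) and (3) on $E$, with $\nu=1$ and the same $\mu$ and $L_1$ as $g_U$. It vanishes at $Z_*=\sum_s\zeta^{s-1}U^sx^\circ$, and $\|Z_*\|\le R$.*

*Proof.* By the choice of $\zeta$,
$$|Y_{s+1}|<4\rho\ \Longrightarrow\ |Y_s-U^sx^\circ|<\delta\ \Longrightarrow\ |Y_s|\le\rho\ \text{ and }\ \Psi_{U^s}(Y_s)=U^sx^\circ.\tag{19}$$
Let $O_s$ be the open set where $|Y_s|<4\rho$ and $|Y_{s+1}|>2\rho$. We omit the first condition for $s=1$ and the second for $s=S$. These sets cover $E$: take the largest $s\le S$ with $|Y_s|<4\rho$, or $s=1$ if there is none.

On $O_s$, (19) shows that the terms of (18) with index $i<s$ equal $\zeta^{i-1}U^ix^\circ$, and that those with index $i>s$ vanish. Thus $g(Z)=\zeta^{s-1}g_{U^s}(Y_s)$ on $O_s$. This rescaling preserves $\mu$ and $L_1$. Any segment splits into finitely many pieces, each inside one $O_s$, and adding over the pieces gives (2) and (3).

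At $Z_*$ we have $Y_S=U^Sx^\circ$, so $Z_*\in O_S$ and $g(Z_*)=0$. By (16), $\|Z_*\|\le3\gamma/(1-\zeta)\le R$. ∎

**Lemma 10.** *Let $Q\ge16SN^2\rho^2/\delta^2$. Suppose a method makes at most $SN-N/2$ evaluations of (18). Then, with probability at least $3/4$, its output $\hat Z$ satisfies $\|\hat Z-Z_*\|>\zeta^{S-1}R/16$.*

*Proof.* Condition on the random seed of the method. We may assume that it makes exactly $SN-N/2$ queries. Give query number $(s-1)N+t$, where $1\le t\le N$, the label $(s,t)$. Give the output the next label, $(S,N/2+1)$. Call a point with label $(s,t)$ *blind* if
$$|Y_s|\ge2\rho\qquad\text{or}\qquad|\langle U^s_j,Y_s\rangle|\le\delta\ \text{ for all }j\ge t.$$

Define a simulated answer to query $(s,t)$ from (18), by deleting the terms with index above $s$ and replacing $U^s_j$ by zero for $j>t$. At a blind point this answer is correct. Indeed, term $s$ is unchanged, because either $\chi(Y_s)=0$ or the chain property of $F$ applies. Also $|Y_s-U^sx^\circ|>\delta$, since $|x^\circ|\le\rho$ and $x^\circ_N\ge1$. By (19), all later terms vanish.

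Run the method with the simulated answers. The point with label $(s,t)$ and its matrix $Y_s$ depend only on $U^1,\dots,U^{s-1}$ and $U^s_1,\dots,U^s_{t-1}$. They are therefore independent of $U^s_j$ for $j\ge t$. The $Q$ possible values of $U^s_j$ are orthonormal. If $|Y_s|<2\rho$, Bessel's inequality shows that at most $4\rho^2/\delta^2$ of them satisfy $|\langle U^s_j,Y_s\rangle|>\delta$.

By the union bound, all the points are blind with probability at least $1-4SN^2\rho^2/(Q\delta^2)\ge3/4$. On this event the true and simulated runs coincide, by induction on the queries.

It remains to bound the error of a blind output. We have $\hat Z-Z_*=\zeta^{S-1}(Y_S-U^Sx^\circ)$. If $|Y_S|\ge2\rho$, then $\|Y_S-U^Sx^\circ\|\ge\rho/\sqrt n>\gamma$. Otherwise
$$\Big\langle\sum_{j>N/2}U^S_j,\ U^Sx^\circ-Y_S\Big\rangle\ge\frac N2(1-\delta)>\frac N4,$$
and (16) gives $\|Y_S-U^Sx^\circ\|>\gamma/4=R/16$. ∎

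### 4.3 Proofs of Theorems 1 and 2

Put $\bar\kappa=\kappa/(2C_1(6\ln\kappa)^6)$. If the constant $C$ in the theorems is large enough, then $\bar\kappa\ge2n\ge2m$. Let $N$ be the largest multiple of $2m$ that does not exceed $\omega\bar\kappa^{2/(1+\nu)}$. Then
$$\tfrac12\,\omega\bar\kappa^{2/(1+\nu)}\le N\le\kappa^3.$$
Hence $\ell\le6\ln\kappa$, and the right side of (17) is at most $\kappa$. Multiplying the operator and its argument by constants gives any prescribed $\mu$ and $R$ without changing the left side of (17). So our instances belong to the required class.

For Theorem 2, take $S=1$ and restrict $g=g_U$ to the ball $X$, which contains its zero. For Theorem 1, take
$$S=1+\Big\lfloor\frac{\ln(1/(16\varepsilon))}{\ln(1/\zeta)}\Big\rfloor.$$
Then $\zeta^{S-1}/16\ge\varepsilon$. Since $16\le1/\zeta\le\kappa^{O(1)}$, we also have
$$S\ge\frac{\ln(1/\varepsilon)}{2\ln(1/\zeta)}\ge\frac{c'\ln(1/\varepsilon)}{\ln\kappa}$$
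for an absolute constant $c'>0$.

In both cases take the least $Q$ allowed by Lemma 10. The construction uses $NQa\le\kappa^{O(1)}S$ columns, which the assumption on $D$ provides.

By Lemma 10, a method with at most $SN/2$ evaluations succeeds with probability at most $1/4$ on the random instance. It therefore succeeds with probability at most $1/4$ on some fixed instance. Thus the complexity exceeds
$$\frac{SN}2\ge\frac S4\,\omega\,\bar\kappa^{2/(1+\nu)},$$
which gives both lower bounds. ∎

**Remark 2.** The same bounds hold for the number of rounds of a method that makes $q$ parallel evaluations per round. Give all queries of a round the same label in Lemma 10, and multiply $Q$ and the required width $D$ by $q$.

## Conclusion

The factor $\Omega$ in the estimate for restarted Mirror Prox is a property of the problem. Under the stated conditions on $\kappa$ and the width, it is necessary up to logarithms in every unitarily invariant norm, for Lipschitz and Hölder continuous operators, and for randomized and parallel methods. The gain of the restart-free methods of [1, 5] therefore comes from knowing a prox-function relative to which the operator is strongly monotone. Without this knowledge, the worst-case complexity over all norms is quadratic in the condition number, up to logarithms.

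We have not optimized the logarithmic factors or the width $D$. Our hard operators are general monotone operators, so the proof gives no lower bound for the subclass of strongly convex-concave saddle point problems. For that subclass, determining the worst-case dependence over all norms, between $\kappa$ and $\kappa^2$, remains open.
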